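# A Short Proof of a Corrected Subspace Identification Theorem for Mobile Sensing Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Lan and Schwager, in corrected form. The setting is a stable linear Gaussian field sampled along a uniformly observable periodic path. In the limit of many data, the projection of future measurements onto past ones factors into an observability matrix and a matrix of Kalman state estimates. Under a rank condition, a singular value decomposition recovers the model order and both factors. The proof uses one covariance identity twice and then writes down the change of basis. It needs no Riccati equation, ergodic theorem, martingale inequality or perturbation bound for singular vectors. The printed theorem misplaces a time index and omits the rank condition, and we give a counterexample for each point. The rank condition is necessary and sufficient, and for long enough data windows it holds for almost every noise covariance.

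*Key words:* Subspace Identification; Periodic Systems; Strong Consistency.

## 1 Introduction

In this paper we ask why a robot that circles a closed path can learn the dynamics of the field it measures. A boat sampling water temperature, for instance, sees only one noisy number at each time step. In [Lan and Schwager, n.d.] (see also [Lan and Schwager, 2017]), the authors stack such measurements into a past matrix and a future matrix, and project the second onto the first. Their Theorem 1 makes three claims in the limit of many data. The projection is an observability matrix times a matrix of Kalman estimates. Its rank is the number of basis functions. Its singular value decomposition (SVD) returns the two factors up to a change of basis.

That statement is false as printed. The observability matrix must start at the future window, and the last two claims need a rank condition that does not follow from controllability. We correct the index and prove the first claim with no added hypothesis. We prove the other two in exactly the cases where the second is true. All limits hold almost surely, for any initial state, for correlated process and sensor noise, and for any number of sensors.

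The original proof adapts [Van Overschee and De Moor, 1996]. It solves the Kalman recursion by an induction with block matrix inverses, invokes ergodicity without proof, and factors the limiting matrix. The shortest earlier route we know, and the one closest to ours, uses the orthogonality of future noise to past outputs [Lindquist and Picci, 1996, Katayama, 2005]. In a recent version [Chen et al., 2025], the authors pass to the innovations model, apply Birkhoff's theorem, and again factor the limit.

Proofs that treat the factors computed from finite data are longer. Consistency is studied in [Deistler et al., 1995], and for nonstationary noise in [Benveniste and Mevel, 2007]. In [Tsiamis and Pappas, 2019], the authors combine the steady-state Kalman filter, persistence of excitation, self-normalized martingales and a perturbation lemma for matrix factorizations. Perturbation lemmas are also used for state recovery in [Sattar et al., 2026] and for periodic systems with inputs in [Yin et al., 2020]. Some of these works give finite-sample rates, which we do not seek.

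Our proof is simpler in two respects. First, the identity that gives the factorization also shows that correlations decay, so a variance computation replaces the ergodic and martingale theory. Second, we never compare the computed SVD with a limiting one. We define the change of basis by a formula in which the singular values cancel, so no perturbation lemma is needed.

The individual tools are classical. The orthogonality argument belongs to the works above. The variance computation is the textbook one, which combines the Gaussian moment formula of [Isserlis, 1918] with the subsequence trick of [Rajchman, 1932]. Testing a subspace against the discarded singular vectors is the idea behind [Wedin, 1972]. That a stochastic model can be controllable and observable without being minimal is known from stochastic realization theory, and [Tsiamis and Pappas, 2019] make a separate assumption to exclude this.

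Section 2 sets up the problem, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The entire proof of the main theorem consists of identity (7) and Appendices A.1 and A.2.

**Table 1.** Symbols, with their counterparts in [Lan and Schwager, n.d.].

| Symbol | Meaning | Counterpart |
|---|---|---|
| $\tau$ | Period of the sensor motion | $Tr$ |
| $Y_p,\ Y_f$ | Past and future data | $Y_{t,r\mid t+d-1},\ Y_{t+d,r\mid t+2d-1}$ |
| $H$ | Projection of $Y_f$ onto $Y_p$ | $H_t^d$ |
| $O$ | Observability matrix of the future window | $O_{t+d,r\mid d}$ |
| $L$ | Covariance of the past window | $L_d^t$ |
| $\Delta$ | Covariance of the state with the past window | $\Delta_d^t$ |
| $\widehat X$ | Kalman state estimates | $\widehat X_{t,r}$ |

## 2 Problem formulation

This section recalls the model and fixes the meaning of the limit. We write $[a;b]$ for vertical stacking and $M^\dagger$ for the pseudo-inverse.

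### 2.1 Field Model

The field is a combination of $n$ spatial basis functions with random weights $x_k\in\mathbb R^n$:

$$\phi(q,k)=C(q)x_k,\qquad x_{k+1}=Ax_k+w_k. \tag{1}$$

The matrix $A$ is stable, so $\|A^k\|$ decays geometrically.

### 2.2 Sensor Model

A group of $m\ge1$ sensors visits $T$ waypoints cyclically and spends $r\ge1$ steps at each. The original theorem has $m=1$. The measurements are

$$y_k=C_kx_k+v_k\in\mathbb R^m,\qquad C_{k+\tau}=C_k,\qquad \tau=Tr, \tag{2}$$

where the rows of $C_k$ are the values of $C(\cdot)$ at the sensor positions. The pairs $(w_k,v_k)$ are i.i.d., centered, jointly Gaussian and independent of $x_0$. We put $Q=E[w_kw_k^\top]$, $R=E[v_kv_k^\top]$ and $S=E[w_kv_k^\top]$.

Let $\Sigma$ solve $\Sigma=A\Sigma A^\top+Q$. As in the original paper, covariances are taken in steady state, so $E[\cdot]$ always refers to the process started from $x_0\sim N(0,\Sigma)$. The data may come from any $x_0$.

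### 2.3 Data Matrices and Convergence

Fix a starting time $t\ge0$ and a window length $d$. The past and future windows on lap $j$ are

$$p_j=[y_{t+j\tau};\dots;y_{t+j\tau+d-1}],\qquad f_j=[y_{t+j\tau+d};\dots;y_{t+j\tau+2d-1}].$$

Let $Y_p=[p_0\ \cdots\ p_{N-1}]$ and $Y_f=[f_0\ \cdots\ f_{N-1}]$, and define

$$H=Y_fY_p^\top(Y_pY_p^\top)^\dagger Y_p, \tag{3}$$

$$O=[C_{t+d};\,C_{t+d+1}A;\,\dots;\,C_{t+2d-1}A^{d-1}], \tag{4}$$

$$L=E[p_0p_0^\top],\qquad \Delta=E[x_{t+d}\,p_0^\top],\qquad \widehat X=\Delta L^{-1}Y_p. \tag{5}$$

This is the matrix $\widehat X$ of the original theorem, whose definition presupposes that $L$ is invertible. We assume the same. It is automatic when $R\succ0$, because in any nontrivial combination of outputs the latest sensor noise is independent of all the other terms.

Since $H$ grows with $N$, we must say what equality in the limit means.

**Definition 1.** For matrices with $N$ columns, we write $Z\simeq Z'$ if $Z-Z'=\varepsilon_NY_p$, where $\varepsilon_N$ is a matrix of fixed size that tends to zero as $N\to\infty$.

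Each fixed column of $Z-Z'$ then tends to zero. By Lemma 1 below, so does the root mean square of all its columns.

**Problem 1.** *Show that $H\simeq O\widehat X$, and determine when the SVD of $H$ recovers $n$, $O$ and $\widehat X$.*

**Remark 1.** Column $j$ of $\widehat X$ is the Kalman estimate of $x_{t+j\tau+d}$ from $p_j$. The proof does not use this interpretation. We verify it in Appendix A.4 for completeness.

## 3 Learning the Model

### 3.1 The main theorem

We first state the condition on the path.

**Definition 2 (Uniformly Observable).** The path is uniformly observable if there is an integer $\delta$ such that

$$\operatorname{rank}\,[C_k;\,C_{k+1}A;\,\dots;\,C_{k+\delta}A^\delta]=n\quad\text{for all }k. \tag{6}$$

By periodicity, this is equivalent to the usual two-sided bound on the observability Gramian. We apply it to the positions that the sensors actually occupy and take $d>\delta$. Then $O$ has full column rank, as the original proof also requires.

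Everything rests on one identity. For $k\ge l$, the vector $y_k-C_kA^{k-l}x_l$ is a linear function of the noises at times $l,\dots,k$. These are centered and independent of the outputs before time $l$. Hence, for every linear function $\eta$ of those outputs,

$$E[y_k\eta^\top]=C_kA^{k-l}E[x_l\eta^\top]. \tag{7}$$

Between adjacent windows, (7) gives the factorization. Between distant windows, it gives the following law of large numbers.

**Lemma 1.** *Let $z_j=[p_j;f_j]$. Almost surely, $\frac1N\sum_{j<N}z_jz_j^\top\to E[z_0z_0^\top]$.*

Appendix A.1 contains the proof.

**Theorem 1.** *Consider the stable model (1)–(2) on a uniformly observable periodic path, with $d>\delta$ and $L$ invertible. Almost surely, as $N\to\infty$, the following hold.*

*(a) $H\simeq O\widehat X$.*

*(b) The singular values of $H/\sqrt N$ converge, and exactly $\operatorname{rank}\Delta$ of the limits are nonzero. Thus their number is $n$ if and only if $\operatorname{rank}\Delta=n$.*

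*(c) Suppose $\operatorname{rank}\Delta=n$. Take any SVD $H=U_1S_1V_1^\top+U_2S_2V_2^\top$, where $[U_1\ U_2]$ is orthogonal and $S_1$ holds the $n$ largest singular values. Put*

$$\widehat O=U_1S_1^{1/2},\qquad \widehat X^{\rm svd}=S_1^{1/2}V_1^\top,\qquad \Gamma=\widehat O^\dagger O.$$

*Then $\Gamma$ is invertible for all large $N$, and*

$$\widehat O\,\Gamma\to O,\qquad \Gamma^{-1}\widehat X^{\rm svd}\simeq\widehat X. \tag{8}$$

Appendix A.2 contains the proof.

**Remark 2.** The printed theorem starts the observability matrix at time $t$. That matrix equals $O$ when $\tau$ divides $d$, but not in general. The printed proof also asserts that controllability of $(A,Q^{1/2})$ gives $\widehat X$ full row rank, which for large $N$ means $\operatorname{rank}\Delta=n$. Section 4 shows that both points need correction.

**Remark 3.** Consistency of the learned dynamics follows from (c). Let $\overline O$ and $\underline O$ be selections of rows of $O$ with $\overline OA=\underline O$. They arise, for example, by pairing consecutive measurements at the same waypoint. Suppose $\overline O$ has rank $n$. Select the same rows of $\widehat O$ and set $\widehat A=\overline{\widehat O}{}^{\,\dagger}\underline{\widehat O}$. For large $N$,

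$$\Gamma^{-1}\widehat A\,\Gamma=\big(\overline{\widehat O}\,\Gamma\big)^\dagger\big(\underline{\widehat O}\,\Gamma\big)\to\overline O^{\,\dagger}\underline O=A.$$

So the eigenvalues of $\widehat A$ converge almost surely to those of $A$.

### 3.2 Conditions on the noise

Next we show that the rank condition rarely fails. This result is a complement to Theorem 1 and plays no part in its proof. "Almost every" refers to Lebesgue measure.

**Theorem 2.** *Fix a stable $A$ and a uniformly observable periodic path.*

*(a) Let $d\ge n\tau$. For each $S$ with $\operatorname{rank}[A\ \ S]=n$, we have $\operatorname{rank}\Delta=n$ for almost every $Q$. Almost every $S$ qualifies, and every $S$ does if $A$ is invertible.*

*(b) If $A$ has distinct eigenvalues and $d\ge n$, then $\operatorname{rank}\Delta=n$ for almost every $(Q,S)$.*

Appendix A.3 contains the proof. In either case, the original hypotheses yield all three conclusions, with the corrected index, for almost every $(Q,S)$. For a single sensor, $d\ge n$ already follows from $d>\delta$.

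## 4 Counterexamples

Both examples use one sensor, with $S=0$, $R=1$ and $x_0\sim N(0,\Sigma)$.

### 4.1 The Rank Condition

Let $n=2$ and $C_k=c_k[1\ \ 1]$, where $c_k>0$ is periodic. This describes a robot that stays equidistant from the centers of two identical Gaussian basis functions. Take

$$A=\begin{pmatrix}1/2&0\\0&1/4\end{pmatrix},\qquad Q=\begin{pmatrix}3/2&-7/8\\-7/8&15/16\end{pmatrix},\qquad\text{so that}\quad \Sigma=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.$$

The path is uniformly observable with $\delta=1$. Since $\det Q=41/64$, the matrix $Q$ is positive definite and $(A,Q^{1/2})$ is controllable. All the printed hypotheses hold.

However, $\Sigma C_k^\top=c_k[1;0]$ is an eigenvector of $A$. Every column $A^{t+d-k}\Sigma C_k^\top$ of $\Delta$ is therefore a nonzero multiple of $[1;0]$. For every $d\ge2$, only one singular value of $H/\sqrt N$ has a nonzero limit.

No other algorithm can determine $n$ from these data. Indeed,

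$$E[y_ky_l]=c_kc_l\,2^{-|k-l|}+\mathbf 1_{k=l},$$

so the outputs have the same law as those of the model with $n=1$, $A=1/2$, $Q=3/4$ and $C_k=c_k$.

### 4.2 The Time Index

Let $n=1$, $A=a=1/2$, $Q=1$, $T=r=2$, $t=0$, $d=6$ and $(C_0,C_1,C_2,C_3)=(1,1,2,2)$. Then $\Delta\ne0$, so the SVD recovers the direction of

$$O=[2;\,2a;\,a^2;\,a^3;\,2a^4;\,2a^5].$$

The matrix in the printed theorem is $[1;\,a;\,2a^2;\,2a^3;\,a^4;\,a^5]$, which is not a multiple of $O$.

## 5 Conclusions and Future Work

For a stable Gaussian field observed along a uniformly observable periodic path, we proved the corrected Lan–Schwager theorem from one covariance identity, one variance bound and an explicit change of basis. The method recovers the model order exactly when $\operatorname{rank}\Delta=n$, and then it also recovers both factors. Since $\Delta$ depends on the path, a natural next step is to plan paths that keep both $O$ and $\Delta$ well conditioned.

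## References

[Benveniste and Mevel, 2007] Benveniste, A. and Mevel, L. (2007). Nonstationary consistency of subspace methods. *IEEE Transactions on Automatic Control*, 52(6):974–984.

[Chen et al., 2025] Chen, B., Zhang, J., and Wang, Y. (2025). Principal component stochastic subspace identification for output-only modal analysis. arXiv:2504.00317.

[Deistler et al., 1995] Deistler, M., Peternell, K., and Scherrer, W. (1995). Consistency and relative efficiency of subspace methods. *Automatica*, 31(12):1865–1875.

[Isserlis, 1918] Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12:134–139.

[Kailath, 1980] Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

[Kalman, 1960] Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82:35–45.

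[Katayama, 2005] Katayama, T. (2005). *Subspace Methods for System Identification*. Springer.

[Lan and Schwager, n.d.] Lan, X. and Schwager, M. Learning a linear dynamical system model for spatio-temporal fields using a group of mobile sensing robots. Manuscript.

[Lan and Schwager, 2017] Lan, X. and Schwager, M. (2017). Learning a dynamical system model for a spatiotemporal field using a mobile sensing robot. In *American Control Conference*.

[Lindquist and Picci, 1996] Lindquist, A. and Picci, G. (1996). Canonical correlation analysis, approximate covariance extension, and identification of stationary time series. *Automatica*, 32(5):709–733.

[Rajchman, 1932] Rajchman, A. (1932). Zaostrzone prawo wielkich liczb. *Mathesis Polska*, 6:145–161.

[Sattar et al., 2026] Sattar, Y., Choi, S., Maynard-Zhang, L., Jedra, Y., Fazel, M., and Dean, S. (2026). Two-layer linear auto-regressive models estimate latent states. arXiv:2606.12691.

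[Taussky and Zassenhaus, 1959] Taussky, O. and Zassenhaus, H. (1959). On the similarity transformation between a matrix and its transpose. *Pacific Journal of Mathematics*, 9:893–896.

[Tsiamis and Pappas, 2019] Tsiamis, A. and Pappas, G. J. (2019). Finite sample analysis of stochastic system identification. arXiv:1903.09122.

[Van Overschee and De Moor, 1996] Van Overschee, P. and De Moor, B. (1996). *Subspace Identification for Linear Systems*. Kluwer.

[Wedin, 1972] Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111.

[Yin et al., 2020] Yin, M., Iannelli, A., and Smith, R. S. (2020). Subspace identification of linear time-periodic systems with periodic inputs. arXiv:2006.03838.

## A Proofs

### A.1 Proof of Lemma 1

By polarization, it suffices to fix a vector $u$, put $s_j=u^\top z_j$, and show that $M_N=\frac1N\sum_{j<N}s_j^2\to E[s_0^2]$ almost surely.

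Replacing $x_0$ by $x_0'$ changes $y_k$ by $C_kA^k(x_0'-x_0)$, which decays geometrically. By the triangle inequality, $\sqrt{M_N}$ changes by at most a random constant over $\sqrt N$. So we may take $x_0\sim N(0,\Sigma)$.

Now $(s_j)$ is a centered stationary Gaussian sequence. For $j\tau\ge2d$, identity (7) with $l=t+2d$ and $\eta=s_0$ gives $|E[s_js_0]|\le c\,\|A^{j\tau-2d}\|$ for a constant $c$. Centered jointly Gaussian variables satisfy $\operatorname{Cov}(a^2,b^2)=2(E[ab])^2$ [Isserlis, 1918]. Hence

$$\operatorname{Var}M_N=\frac2{N^2}\sum_{i,j<N}\big(E[s_is_j]\big)^2\le\frac{c'}N.$$

Thus $\sum_k(M_{k^2}-E[s_0^2])^2$ has finite mean, so $M_{k^2}\to E[s_0^2]$ almost surely. For $k^2\le N<(k+1)^2$, we have

$$k^2M_{k^2}\le NM_N\le(k+1)^2M_{(k+1)^2},$$

so $M_N$ has the same limit. ∎

### A.2 Proof of Theorem 1

We work on the event of probability one given by Lemma 1.

(a) Identity (7) with $l=t+d$ and $\eta=p_0$ says that $E[f_0p_0^\top]=O\Delta$. Since $L$ is invertible, (3) and Lemma 1 give

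$$H=B_NY_p,\qquad B_N=\Big(\tfrac1NY_fY_p^\top\Big)\Big(\tfrac1NY_pY_p^\top\Big)^{\dagger}\to O\Delta L^{-1}.$$

This is the statement $H\simeq O\widehat X$.

(b) It follows that

$$\tfrac1NHH^\top=B_N\Big(\tfrac1NY_pY_p^\top\Big)B_N^\top\to OPO^\top,\qquad P=\Delta L^{-1}\Delta^\top. \tag{9}$$

The eigenvalues of a symmetric matrix depend continuously on it. Since $O$ has full column rank, the limit has rank equal to $\operatorname{rank}P=\operatorname{rank}\Delta$.

(c) Here $P\succ0$. By (b), $S_1$ is invertible for large $N$, and $U_2^\top(\frac1NHH^\top)U_2=S_2^2/N\to0$. The columns of $U_2$ are orthonormal, so (9) gives $(U_2^\top O)P(U_2^\top O)^\top\to0$. Hence $U_2^\top O\to0$, and

$$\widehat O\,\Gamma=U_1U_1^\top O=O-U_2U_2^\top O\to O.$$

Since $O$ has rank $n$, the matrix $\Gamma$ is eventually invertible. The formula $M^\dagger=(M^\top M)^{-1}M^\top$ for matrices of full column rank gives $\Gamma^{-1}\widehat O^\dagger=(\widehat O\Gamma)^\dagger\to O^\dagger$. Finally, $\widehat X^{\rm svd}=\widehat O^\dagger H$, so

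$$\Gamma^{-1}\widehat X^{\rm svd}=(\widehat O\Gamma)^\dagger B_NY_p\simeq O^\dagger O\Delta L^{-1}Y_p=\widehat X.\qquad∎$$

### A.3 Proof of Theorem 2

Put $h=t+d$ and $G_k=E[x_{k+1}y_k^\top]=A\Sigma C_k^\top+S$. The column blocks of $\Delta$ are

$$A^{i-1}G_{h-i},\qquad i=1,\dots,d. \tag{10}$$

They are linear in $(\Sigma,S)$, and $\Sigma\mapsto Q=\Sigma-A\Sigma A^\top$ is a linear bijection of the real symmetric matrices. So $\det(\Delta\Delta^\top)$ is a polynomial in $(Q,S)$. A nonzero polynomial vanishes only on a null set. It therefore suffices to find one parameter value at which (10) has rank $n$, and this value need not be a valid covariance.

For (b), take $\Sigma=0$ and an $S$ with $(A,S)$ controllable. Such an $S$ exists because the eigenvalues are distinct.

For (a), fix $S$ with $\operatorname{rank}[A\ \ S]=n$. Let $F=A^\tau$, and let $D(\Sigma,S)$ consist of the blocks (10) with $i\le\tau$. By periodicity, $\Delta$ contains the columns of $[D\ \ FD\ \cdots\ F^{n-1}D]$. The Popov–Belevitch–Hautus test [Kailath, 1980] says that this matrix has rank $n$ if and only if $D^\top$ is injective on every complex eigenspace $\mathcal E_\mu=\ker(F^\top-\mu I)$.

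*Case $\mu=0$.* Given $0\ne u\in\mathcal E_0$, let $i\le\tau$ be the least positive integer with $u^\top A^i=0$. The row $b=u^\top A^{i-1}$ is nonzero and $bA=0$, so $bS\ne0$. Thus $u^\top A^{i-1}G_{h-i}=bS\neq0$, whatever $\Sigma$ is.

*Case $\mu\ne0$.* We reverse Jordan chains, as in the classical proof that a matrix is similar to its transpose (cf. [Taussky and Zassenhaus, 1959]). Choose a Jordan basis of $A$ whose set of chains is closed under complex conjugation. Write chain $c$ as $g_{c,1},\dots,g_{c,\ell_c}$, where $Ag_{c,1}=\lambda_cg_{c,1}$. Let $u_c^\top$ be the coordinate functional of $g_{c,\ell_c}$, so that $A^\top u_c=\lambda_cu_c$. The matrix

$$\Sigma_*=\sum_c\sum_{a=1}^{\ell_c}\bar g_{c,a}\,g_{c,\ell_c+1-a}^\top$$

is Hermitian and real, hence symmetric, and $\Sigma_*u_c=\bar g_{c,1}$.

The polynomial $\zeta^\tau-\mu$ has simple roots, so $\mathcal E_\mu$ is spanned by the $u_c$ with $\lambda_c^\tau=\mu$. Suppose that $D(\Sigma_*,0)^\top$ annihilates a combination $\sum_c\alpha_cu_c$ of these vectors. Then

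$$C_{h-i}\sum_c\alpha_c\lambda_c^{\,i}\,\bar g_{c,1}=0,\qquad i=1,\dots,\tau.$$

Conjugate these equations and use $\bar\lambda_c=|\mu|^{2/\tau}\lambda_c^{-1}$. We obtain $C_k\xi_k=0$ for $h-\tau\le k<h$, where

$$\xi_k=\sum_c\bar\alpha_c\lambda_c^{\,k-h}g_{c,1}.$$

Since $\xi_{k+\tau}=\mu\xi_k$, we have $C_k\xi_k=0$ for all later $k$ as well. Since $\xi_{k+1}=A\xi_k$, condition (6) forces $\xi_h=0$, so every $\alpha_c$ is zero.

Thus $D(\Sigma_*,0)^\top$ is injective on each of the finitely many eigenspaces with $\mu\ne0$. Injectivity is an open condition, and $D(\kappa\Sigma_*,S)=\kappa D(\Sigma_*,S/\kappa)$. Hence $\Sigma=\kappa\Sigma_*$ passes the test on every eigenspace when $\kappa$ is large.

Finally, (6) implies that $C_k$ is injective on $\ker A$, so $\operatorname{rank}A\ge n-m$. Therefore $\operatorname{rank}[A\ \ S]=n$ for some $S\in\mathbb R^{n\times m}$, and hence for almost every $S$. ∎

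### A.4 Proof of Remark 1

This is the projection argument of [Kalman, 1960]. In steady state, let $\widehat x_k$ be the $L^2$ projection of $x_k$ onto the span of the entries of $y_t,\dots,y_{k-1}$. Put $P_k=E[\widehat x_k\widehat x_k^\top]=E[x_k\widehat x_k^\top]$. Then $\widehat x_t=0$ and $P_t=0$, and the normal equations give $\widehat x_{t+d}=\Delta L^{-1}p_0$.

For $t\le k<t+d$, the part of $y_k$ orthogonal to $y_t,\dots,y_{k-1}$ is $e_k=y_k-C_k\widehat x_k$. Its covariance $\Omega_k=E[y_ky_k^\top]-C_kP_kC_k^\top$ is invertible because $L$ is. Also $E[x_{k+1}e_k^\top]=G_k-AP_kC_k^\top$, where $G_k=E[x_{k+1}y_k^\top]$. Projecting $x_{k+1}$ separately onto the earlier outputs and onto $e_k$ gives

$$\widehat x_{k+1}=A\widehat x_k+K_ke_k,\qquad K_k=(G_k-AP_kC_k^\top)\Omega_k^{-1},\qquad P_{k+1}=AP_kA^\top+K_k\Omega_kK_k^\top.$$

This is the Kalman recursion of [Lan and Schwager, n.d.]. Its output after $d$ steps is a linear function of $p_0$ that equals $\Delta L^{-1}p_0$ almost surely. Since $L\succ0$, the matrix of that function is $\Delta L^{-1}$. By periodicity, the same matrix applies to every $p_j$. ∎
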